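\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\la{\leftarrow}
\def\ra{\rightarrow}
\def\bd{\noindent\bf}
\def\sbd{\vspace{8pt}\noindent\bf}
\def\Nat{\mathit{Nat}}
\def\If{\mathit{If}}
\def\nf{{\downarrow}}
\def\anf{{\Downarrow}}
\def\zero{\overline{0}}
\def\one{\overline{1}}
\newcommand{\op}[1]{\langle #1\rangle}

\begin{document}
\begin{center}
{\Large{\bf The Decidability of Third Order Pattern Matching in a Calculus
where Primitive Recursive Functions are Representable}}\\[20pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We construct a terminating and confluent extension of simply typed
$\lambda$-calculus, taken modulo $\beta\eta$, which represents all primitive
recursive functions and in which third order matching is decidable. Matching
against numerals is decidable in it at every order. So the fairness hypothesis
cannot be removed from Dowek's theorem on matching with one natural variable.
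We also consider the calculi of the same kind, with a zero test, whose
operators take only natural numbers as arguments. Among those that represent
the primitive recursive functions, second order matching can be decidable and
third order matching never is.

\section*{Introduction}

Dowek \cite{Dowek93} proved that matching is undecidable in systems $F$ and
$T$, already with one unknown $X$ of type $\Nat$. His reduction has two
equations. One says that a primitive recursive function vanishes at $X$. The
other says that $X$ is a numeral. He calls a representation of the primitive
recursive functions {\it fair} when the second equation can be written, and he
concludes that fair representability makes matching undecidable. His title and
introduction leave fairness out, which raises the question whether it is needed.

We show that it is needed for unknowns of order one, two and three. Theorem 1
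gives a calculus $L$, with a computable, terminating and confluent reduction,
that represents all primitive recursive functions and has decidable third order
matching. Both sides of an equation may use all the constants of $L$. When the
right-hand sides are numerals, the unknowns may have any order.

The operators of $L$ can examine the body of an abstraction. Theorem 2 shows
that, for calculi of the kind considered here, this cannot be avoided. If all
the operators take arguments of type $\Nat$ only, a zero test and the equality
of numerals already make third order matching undecidable. Neither fairness nor
a successor function is used.

In pure simply typed $\lambda$-calculus, matching modulo $\beta\eta$ is
decidable at order three \cite{Dowek94} and at order four \cite{Padovani}.
Stirling \cite{Stirling} treats all orders. Matching modulo $\beta$ alone is
undecidable \cite{Loader03,Dudenhefner}. We use none of these theorems, but we
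take from \cite{Dowek94} the plan of bounding a solution by means of the
right-hand side.

The closest earlier work that we know on the role of nonstandard elements is
Je\v{r}\'abek's \cite{Jerabek}. He uses existentially closed structures to show
that a first order theory may represent all recursive functions without
interpreting Robinson's theory $R$. We build $L$ in stages, as one builds such a
structure. The main difficulty here is to decide at each stage, in the presence
of functional unknowns and bound variables, whether a problem can be made
solvable. Our operators are described in the manner of sequential algorithms
\cite{BerryCurien}. The closest result to Theorem 2 is Loader's theorem on
finitary PCF \cite{Loader01}, which also relies on a conditional and an
undefined value, but works with booleans and higher orders.

\section{Calculi with Operators}

{\sbd Definition:} Terms

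Types are the simple types over $\Nat$. The order of $\Nat$ is $1$. The order of
$T_1 \ra \dots \ra T_n \ra \Nat$ is one more than the largest order of a $T_i$.
A signature has two sorts of constants: {\it atoms}, which have type $\Nat$ and
include the numerals $\overline{n}$, and {\it operators}, which have any type.

Terms are identified up to $\beta\eta$ and written in long normal form. So a
term of type $\Nat$ has the form
$(h~\lambda\vec w_1.s_1 \dots \lambda\vec w_n.s_n)$, where each $s_i$ has type
$\Nat$. We regard it as a tree with {\it head} $h$ and {\it children} $s_i$.
Positions refer to this tree.

{\sbd Definition:} System

A {\it prefix} is a term of type $\Nat$, headed by an operator, in which every
free variable occurs once and is applied exactly to the variables bound above
it. These free variables are its {\it holes}. We identify a hole with its
position.

A {\it system} is a signature with a function $q$ defined on prefixes. On a
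prefix $(K~A_1 \dots A_n)$, the value of $q$ is either one of its holes or a
{\it result}. A result is a term of type $\Nat$ whose free variables are among
the formal arguments $x_1, \dots, x_n$ of $K$.

The prefix is what $K$ has seen of its arguments, and $q$ tells it where to look
next or what to return.

{\sbd Definition:} Reduction

By induction on a term $t$ of type $\Nat$, we say when $t$ is a {\it redex} and
when it {\it waits on} one of its free variables. We also give to atoms and
waiting terms a set of positions, their {\it trace}. A term headed by a variable
$y$ waits on $y$. Its trace, like that of an atom, is the root alone.

If $t = (K~\vec t\,)$, we perform the following {\it run}, starting with the set
$S$ that contains the root alone. Let $\pi$ be the prefix that agrees with $t$
on $S$ and has holes at the other children of the nodes of $S$.
\begin{itemize}
\item If $q(\pi)$ is a result $r$, then $t$ is a redex with result $r$, and its
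contractum is $r[\vec x \la \vec t\,]$.
\item If $q(\pi)$ is a hole $p$, let $s$ be the subterm of $t$ at $p$. If $s$ is
neither an atom nor a waiting term, the run stops without a verdict. Otherwise
the trace of $s$, placed at $p$, is added to $S$. If $s$ waits on a variable
that is free in $t$, then $t$ waits on this variable, with trace $S$. If not,
the run continues with the new $S$.
\end{itemize}
We write $\rhd$ for the contraction of a redex at any position and $\equiv$ for
the equivalence it generates. A term {\it hangs on} $y$ if it reduces to a term
that waits on $y$.

{\sbd Proposition 1:} The following hold in every system.
\begin{enumerate}
\item A redex remains a redex, with the same result, under substitution and
under reduction of its arguments. The relation $\rhd^{*}$ is compatible with
substitution and is confluent.
\item A term of type $\Nat$ with normal arguments is an atom, a redex or a
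waiting term. If $t$ waits on $y$, its reducts have the same head and wait on
$y$.
\item Let $t$ wait on $y$, and let $\sigma(y) = \lambda\vec w.s$, where $s$
hangs on a variable $y'$ that is not among $\vec w$. Then $t\sigma$ hangs on
$y'$. If $t$ is headed by an operator, a waiting term is reached from $t\sigma$
by reducing arguments only.
\end{enumerate}

{\bd Proof:} Let $S$ be the final set of a run that has a verdict. An induction
on $t$ gives four facts. The set $S$ is closed under ancestors. The run depends
only on the heads found on $S$. Every position of $S$ other than the root
carries an atom or a waiting term. The variables found on $S$ are bound in $t$,
except, when $t$ waits on $y$, for one occurrence of $y$ at a leaf of $S$.

These facts give the first sentence of (1) and the second sentence of (2). They
also show that the redexes are the instances of the prefixes at which a run ends
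with a result, and that these prefixes do not overlap. So we have an orthogonal
higher order rewrite system, and the rest of (1) holds for all such systems
\cite{MayrNipkow}. The first sentence of (2) follows by induction, since the run
cannot stop without a verdict.

For (3), $t\sigma$ agrees with $t$ on its trace except at the occurrence of $y$,
where it has a term $s[\vec w \la \vec u\,]$. Let $s$ reduce to a term $s'$ that
waits on $y'$. No variable of $\vec w$ is found on the trace of $s'$, so
$s'[\vec w \la \vec u\,]$ waits on $y'$. After this reduction, the runs that
ended at $y$ end at $y'$.

\vspace{8pt}
In particular, hanging on $y$ is invariant under $\equiv$. When they exist, we
write $t\nf$ for the normal form of $t$, and $t\anf$ for the term obtained by
normalizing only the arguments of the head of $t$.

{\sbd Definition:} Calculus

A {\it calculus} is a system with the following two properties.
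\begin{itemize}
\item Every result is an atom or a formal argument of type $\Nat$.
\item There is an operator $\If$ of type $\Nat \ra \Nat \ra \Nat \ra \Nat$ that
looks at its first argument only, with $(\If~\zero~u~v) \rhd u$ and
$(\If~e~u~v) \rhd v$ for every other atom $e$.
\end{itemize}
A calculus is {\it effective} if its signature and $q$ are computable. It is
{\it algebraic} if its operators take only arguments of type $\Nat$. A system
{\it extends} $\Sigma$ if it contains the signature of $\Sigma$ and has the same
values of $q$ on the prefixes over this signature. Its other constants are
called {\it new}.

A closed term $t$ {\it represents} a function $f$ if
$(t~\overline{n_1} \dots \overline{n_k}) \equiv \overline{f(n_1, \dots, n_k)}$
for all $n_1, \dots, n_k$.

{\sbd Proposition 2:} Reduction in a calculus terminates. A term over $\Sigma$
has the same reductions in $\Sigma$ and in every extension of $\Sigma$.

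{\bd Proof:} Every step decreases the number of occurrences of operators. A run
on a term over $\Sigma$ meets only prefixes over $\Sigma$.

{\sbd Definition:} Matching Problem

A {\it matching problem} is a finite list of equations $a = b$, where $a$ and
$b$ have the same type and $b$ is closed and normal. The free variables of the
left-hand sides are the {\it unknowns}. A {\it solution} is a substitution
$\theta$ such that $a\theta \equiv b$ for each equation. The problem is
{\it second order} or {\it third order} if its unknowns have order at most two
or at most three. It is {\it numerical} if every $b$ has the form
$\lambda\vec y.\overline{n}$.

{\sbd Remark:} As in \cite{Dowek93}, a solution may contain free variables. They
can be replaced by terms $\lambda\vec w.\zero$, so we always take solutions to
be closed.

\section{A Bound on the Size of Solutions}

In this section $\Sigma$ is a calculus and $P$ is a problem over $\Sigma$ that
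is third order or numerical. A constant is {\it visible} if it is $\zero$ or
occurs in a right-hand side of $P$. An extension of $\Sigma$ is {\it modest} if
every atom that is the result of a prefix containing a new constant is visible
or new. The size of a term includes the types of its symbols.

{\sbd Proposition 3:} One can compute from $P$ an integer with the following
property. If $P$ has a solution in a calculus $\Theta$ that extends $\Sigma$,
then it has a solution of at most this size, whose constants are visible or new,
in a modest calculus that extends $\Sigma$. If $P$ is second order and $\Theta$
is algebraic, the latter calculus can be taken algebraic.

\vspace{8pt}
The proof occupies the rest of the section. We replace the given solution by
operators that read their arguments and simulate it. Reading is dangerous: if
the position read carries a variable of the right-hand side, the operator waits
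for ever. So the first $d$ times that it needs a position, the operator does not
read it and performs a step of the given solution instead. If the position is
dangerous, each such step produces a symbol of the right-hand side. For large
$d$, a position that is needed more than $d$ times can therefore be read safely.

If $P$ is third order, let $d$ exceed the total number of nodes and bound
variables of its right-hand sides. Otherwise let $d = 0$. Let $D$ be $d$ plus
the largest arity of an unknown.

Fix a solution $\theta$ in $\Theta$, and write $\theta(X) = \lambda\vec x.M_X$.
Add to $\Theta$ an operator $\iota$ with $(\iota~t) \rhd t$ for every $t$, and
insert $\iota$ above each node of each $M_X$. This is still a solution. An
occurrence of a subterm of some $M_X$ that is headed by $\iota$ is called a
{\it piece}. The {\it scope} of a subterm of $M_X$ is the list $\vec x$ followed
by the variables bound above it in $M_X$.

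{\sbd Definition:} Path, Passing

The {\it path} of a $\Theta$-term of type $\Nat$ starts at the root. From a node
$u$ such that $u\anf$ is a redex with result $x_m$, it goes to the $m^{th}$
child. At any other node it ends. All the subterms on a path are convertible.

Let $N$ be a subterm of some $M_X$, with head $h$ and children $N_j$, and let
$\rho$ substitute $\Theta$-terms for its scope. We say that $N$ {\it passes to}
$N_m$ under $\rho$ in two cases:
\begin{itemize}
\item $h$ is an operator, and the path of $N\rho$ goes to the $m^{th}$ child;
\item $h$ is a variable of order two, $\rho(h) = \lambda\vec k.v$, and the path
of $N\rho = v[\vec k \la \vec N\rho]$ meets a position where $v$ has the
variable $k_m$.
\end{itemize}
A term passes to at most one child, and this child has the same scope. We write
$N^{\rho}$ for the subterm reached from $N$ by passing as long as possible. The
term $N^{\rho}\rho$ lies on the path of $N\rho$, strictly below the root if $N$
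is a piece. The head of $N^{\rho}$ is not $\iota$, so its children are pieces.

{\sbd Proposition 4:}
\begin{enumerate}
\item Passing is unchanged when $\rho$ is replaced by a convertible
substitution.
\item If $N$ passes to $N_m$ under $\rho$, it does so under $\rho\sigma$.
\item Suppose that $N$ passes to no child under $\rho$ and that $N\rho$ hangs on
$z$. Let $\sigma(z) = \lambda\vec w.s$, where $s$ hangs on a variable $y$ that
is not among $\vec w$. Then $N$ passes to no child under $\rho\sigma$.
\end{enumerate}

{\bd Proof:} (1) The direction taken at a node depends only on its head and the
normal forms of its arguments. This settles the case of an operator. For a
variable $h$, consider one reduction step in $\rho$. It changes no direction, so
it matters only if it contracts a node of $v$ on the path. Then it replaces this
node by the next node of the path, or it replaces the last node by an atom. In
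both cases the same $k_m$, if any, is met.

(2) This follows from Proposition 1(1).

(3) The last node $u$ of the path of $N\rho$ hangs on $z$. So either $u$ is
headed by an operator and $u\anf$ waits on $z$, or $u$ is headed by $z$. The
path of $N\rho\sigma$ follows that of $N\rho$ down to $u$. In the first case it
ends there, by Proposition 1(3). In the second case it continues along the path
of $s$ and ends where that path ends, by Proposition 1(1) and 1(3). The heads on
the path of $s$ are operators or $y$, so no $k_m$ is met.

{\sbd Definition:} The System $\Delta$

We define an auxiliary system $\Delta$ that extends $\Sigma$. It need not be a
calculus. For each atom $e$ of $\Theta$ that is not visible, it has a new atom
$e^{\circ}$. For a visible atom we put $e^{\circ} = e$. For each piece $N$ and
each finite multiset $c$ of positions, it has a new operator $\op{N,c}$, whose
formal arguments are the scope $\vec x$ of $N$. We write $c(p)$ for the
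multiplicity of $p$ in $c$.

The {\it translation} $t^{*}$ of a $\Delta$-term $t$ is the $\Theta$-term
obtained by replacing $e^{\circ}$ by $e$ and $\op{N,c}$ by $\lambda\vec x.N$.
Translation commutes with substitution.

Let $\pi$ be a prefix that contains a new constant. Suppose first that its head
belongs to $\Sigma$. In $\Theta$, the term $\pi^{*}\anf$ waits on a hole $p$, or
is a redex with result $x_m$, or is a redex whose result is an atom $e$. We let
$q(\pi)$ be $p$, $x_m$ or $e^{\circ}$ accordingly.

Suppose now that $\pi = (\op{N,c}~\vec A\,)$. Let
$\rho = [\vec x \la \vec A^{*}]$, so that $\pi^{*} = N\rho$. If $\pi^{*}\nf$ is
an atom $e$, we let $q(\pi) = e^{\circ}$. Otherwise $\pi^{*}\nf$ waits on a hole
$p$. Write $N^{\rho} = (h~\lambda\vec y_1.N_1 \dots \lambda\vec y_k.N_k)$ and
consider the conditions:
\begin{itemize}
\item[(i)] $c(p) < d$,
\item[(ii)] $h$ is a variable or a visible operator,
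\item[(iii)] each list $\vec x\,\vec y_j$ has length at most $D$.
\end{itemize}
If one of them fails, we let $q(\pi) = p$. If they all hold, we let
$$q(\pi) = (h~\lambda\vec y_1.(\op{N_1,c+p}~\vec x~\vec y_1) \dots
\lambda\vec y_k.(\op{N_k,c+p}~\vec x~\vec y_k))$$
and we say that this result {\it counts} $p$. Its translation is $N^{\rho}$.

For each equation $a = b$ of $P$, let $a'$ be $a$ with every unknown $X$
replaced by $\op{M_X,\emptyset}$. Thus $a'^{*} = a\theta$.

{\sbd Proposition 5:} Let $t$ be a $\Delta$-term of type $\Nat$.
\begin{enumerate}
\item If $t \rhd t'$, then $t^{*} \equiv t'^{*}$.
\item If $t$ is headed by an operator of $\Sigma$ and is a redex with result
$x_m$, then $t^{*}\anf$ is a redex with result $x_m$.
\item If $t$ waits on $y$, then $t^{*}$ hangs on $y$. If moreover $t$ is headed
by an operator of $\Sigma$, then $t^{*}\anf$ waits on $y$.
\end{enumerate}

{\bd Proof:} Let $t$ be headed by an operator, and let $\pi$ be the last prefix
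of its run. Then $t = \pi\sigma$ and $t^{*} = \pi^{*}\sigma^{*}$ for some
$\sigma$. If the head belongs to $\Sigma$, then $\pi^{*}\anf$ waits on the hole
$q(\pi)$ or is a redex with result $q(\pi)^{*}$. This holds by definition if
$\pi$ contains a new constant, and otherwise because $\Theta$ extends $\Sigma$.
If the head is new, then $\pi^{*}$ hangs on the hole $q(\pi)$ or is convertible
to the translation of the contractum of $\pi$.

Now (1) and (2) follow from Proposition 1(1). We prove (3) by induction on $t$.
The case of a variable head is clear. Otherwise the subterm $s$ at $q(\pi)$
waits on $y$, so $s^{*}$ hangs on $y$, and Proposition 1(3) applies to
$\sigma^{*}$.

\vspace{8pt}
Call a $\Delta$-term {\it regular} if each of its new operators has at most $D$
arguments, and those of order more than two are variables. If $P$ is third
order, the terms $a'$ are regular.

{\sbd Proposition 6:} Regular terms are strongly normalizable in $\Delta$. A
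bound on the length of the reductions from the terms $a'$ can be computed from
$P$ alone.

{\bd Proof:} If $d = 0$, every step removes an occurrence of an operator. So
assume that $P$ is third order.

Replace every atom by $\zero$ and every $\op{N,c}$ by a symbol $\op{c}$ of the
same type. Each step of $\Delta$ becomes a step of the following
nondeterministic relation, which depends neither on $\Theta$ nor on $\theta$.
\begin{itemize}
\item A term $(K~\vec t\,)$ rewrites to $\zero$. If $K$ belongs to $\Sigma$, it
also rewrites to any $t_m$ of type $\Nat$.
\item A term $(\op{c}~\vec t\,)$ rewrites to
$$(h~\lambda\vec y_1.(\op{c+p}~\vec t~\vec y_1) \dots
\lambda\vec y_k.(\op{c+p}~\vec t~\vec y_k)).$$
Here $h$ is one of the $t_i$ or a visible operator, $p$ is a position of
$(\op{c}~\vec t\,)$ with $c(p) < d$, and each $\op{c+p}$ has at most $D$
arguments.
\end{itemize}
This relation is finitely branching. On regular terms it instantiates only
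variables of type $\Nat$, so it preserves regularity. It is stable under
substitution for such variables, because such a substitution removes no
position. We show that it terminates on regular terms. The reduction tree of the
image of $a'$ is then finite, by K\"onig's lemma, and can be computed.

We use a reducibility argument, in which all terms are regular. A term whose
head is not a symbol $\op{c}$ terminates as soon as its arguments do. Call a
term {\it good} if it terminates and, in case its order is two, it still
terminates when applied to terminating terms. Variables are good, and so are the
reducts of good terms.

We claim that $(\op{c}~t_1 \dots t_n)$ terminates if the $t_i$ are good. Let $Q$
be the set of the positions of all the terms obtained from it by reducing
arguments. This set is finite. We use lexicographic induction on
$$\Big(D - n,~~\sum_{p \in Q} \max(d - c(p), 0),~~\sum_i \ell(t_i)\Big),$$
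where $\ell(t_i)$ is the length of the longest reduction from $t_i$. A step in
an argument does not enlarge $Q$ and decreases the third component. Consider a
step at the root that does not lead to $\zero$. Each term
$(\op{c+p}~\vec t~\vec y_j)$ terminates by the induction hypothesis: the first
component decreases if $\vec y_j$ is not empty, and the second decreases if it
is. The reduct then terminates, because $h$ is a good term of order at most two,
a variable or an operator of $\Sigma$. This proves the claim.

It follows, by induction on a term $s$, that $s\sigma$ terminates whenever
$\sigma$ substitutes terminating terms for variables of type $\Nat$. Indeed, the
induction hypothesis says that the instances of the arguments of $s$ are good.

{\sbd Proposition 7:} For each equation $a = b$ of $P$, we have $a' \rhd^{*} b$
in $\Delta$.

{\bd Proof:} Write $a' = \lambda\vec y.a_0$ and $b = \lambda\vec y.b_0$. Since
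$b$ is normal in $\Delta$, it suffices to prove $a_0 \equiv b_0$.

Suppose that $b_0$ is a numeral. The normal form of $a_0$ does not wait, by
Proposition 5. So it is an atom whose translation is $b_0$. Since $b_0$ is
visible, this atom is $b_0$. This settles numerical problems, and we now assume
that $P$ is third order.

\vspace{4pt}
{\it Moves.} Let $t = (h~\vec t\,)$ be a regular term of type $\Nat$. If $t\anf$
is a redex with result $r$, a {\it head step} leads from $t$ to
$r[\vec x \la \vec t\,]$. The arguments are not reduced in this term, which is
convertible to $t$. Otherwise, a {\it descent} leads from $t$ to any of its
children. Both moves preserve regularity.

Consider a chain of moves from $a_0$ to $t$ with no descent at a new operator.
By Proposition 5(1) and 5(3), $t^{*}\nf$ is the subterm of $b_0$ reached by the
same descents. In particular the chain has fewer than $d$ descents. We shall
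show that a descent at a new operator never occurs. We need two observations.

\vspace{4pt}
{\it (A) If a head step whose result is not an atom leads from $t$ to $t'$, then
$t'^{*}$ lies on the path of $t^{*}$, strictly below the root. If moreover
$t = v[\vec k \la \vec u\,]$, where the variables $\vec k$ have type $\Nat$ and
$v$ is not one of them, then $t' = v'[\vec k \la \vec u\,]$, where $v'^{*}$ is
the subterm of $v^{*}$ at that same position.}

For an operator of $\Sigma$ this follows from Proposition 5(2). Let
$t = (\op{N,c}~\vec t\,)$, let $\pi$ be the last prefix of the run on $t\anf$,
and write $t\anf = \pi\sigma$ and $\pi^{*} = N\rho$. The substitution
$\rho\sigma^{*}$ is convertible to $\tau = [\vec x \la \vec t^{\,*}]$. By
Proposition 4(2) and 4(1), the passes from $N$ to $N^{\rho}$ also take place
under $\tau$. So $t'^{*} = N^{\rho}\tau$ lies on the path of $t^{*} = N\tau$,
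strictly below the root. For the second sentence, obtain $v'$ by substituting
the arguments of $v$ in the result. A pass through an argument $t_i^{*}$ ends at
a variable bound by that argument, so it does not enter a copy of any $u_j^{*}$.
Hence the position of $t'^{*}$ in $t^{*}$ is that of $v'^{*}$ in $v^{*}$.

\vspace{4pt}
Say that a position $p$ is {\it blocked} in $t$ if the subterm of $t\anf$ at $p$
waits on a variable that is free in $t$.

\vspace{4pt}
{\it (B) Suppose that a head step from $t = (\op{N,c}~\vec t\,)$ counts a
position $p$ that is blocked in $t$. Then none of the subterms
$u_j = (\op{N_j,c+p}~\vec t~\vec y_j)$ that it creates is brought to the root by
head steps alone.}

We keep the notation of (A). The term $N^{\rho}$ passes to no child under
$\rho$, and $N^{\rho}\rho$ hangs on the hole $p$. By Proposition 5(3),
$\sigma^{*}$ satisfies the hypothesis of Proposition 4(3). So $N^{\rho}$ passes
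to no child under $\tau$. Let $h$ be its head, and recall that
$t'^{*} = N^{\rho}\tau$.

If $h$ is an operator, a head step from $t'$ to one of its arguments would be
such a pass, by Proposition 5(2). If $h$ is a variable of order one, there is no
$u_j$. If its order is more than two, $t'$ is headed by a variable, by
regularity, and the next move is a descent. If its order is two, the
corresponding argument is some $\lambda\vec k.v$, and
$t' = v[\vec k \la \vec u\,]$. By (A), head steps from $t'$ lead to an atom or
to terms $v'[\vec k \la \vec u\,]$, where $v'^{*}$ is the subterm of $v^{*}$ at
a position of the path of $t'^{*}$. Since there is no pass, $v'$ is never one of
the $k_j$. This proves (B).

\vspace{4pt}
{\it There is no descent at a new operator.} Let a chain with no such descent
lead from $a_0$ to $t = (\op{N,c}~\vec t\,)$. Once a subterm $u_j$ has been
created, its free variables are never instantiated, so later moves can only copy
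or erase it until it reaches the root. The chain therefore contains a sequence
of {\it ancestors} that ends with $t$. The first is headed by some
$\op{M_X,\emptyset}$. Each of the others is a copy of a subterm $u_j$ created by
the head step from the previous one. Their lists of arguments are initial
segments of $\vec t$, and $c$ is the multiset of the positions counted by these
head steps.

Suppose that $t\anf$ waits. Let $\pi$ be the last prefix of its run, let
$p = q(\pi)$, and define $\rho$, $\sigma$ and $h$ as above. The position $p$ is
blocked in $t$. We check conditions (i) to (iii).

(i) The position $p$ is blocked in every ancestor that counts it. By (B), a
descent separates each of these ancestors from the next one. So $c(p) < d$.

(ii) Suppose that $h$ is an operator. The term $N^{\rho}\rho$ hangs on $p$ and
its path ends at its root, so $(N^{\rho}\rho)\anf$ waits on $p$. By Propositions
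5(3) and 1(3), the head of $t^{*}\nf$ is $h$. This term is a subterm of $b_0$,
so $h$ is visible.

(iii) The arguments of $t$ after those of the first ancestor come from nonempty
lists $\vec y_j$. Such a list is bound directly under an operator of $\Sigma$ or
a variable, so it can be crossed only by a descent. These arguments therefore
correspond to distinct variables bound in $b$ above $t^{*}\nf$. If one of the
present lists $\vec y_j$ is not empty, then $h$ is an operator, or a variable of
order more than two whose value in $t$ is a variable. In both cases the head of
$t^{*}\nf$ has the type of $h$, so $\vec y_j$ corresponds to further bound
variables of $b$. Hence $\vec x\,\vec y_j$ has length at most $D$.

All three conditions hold, which contradicts $q(\pi) = p$.

\vspace{4pt}
{\it End of the proof.} We show that $t \equiv t^{*}\nf$ in $\Delta$ for every
$t$ reached from $a_0$. If $t$ is an atom, its translation is visible, so
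$t = t^{*}$. Otherwise we use induction on the number of nodes of $t^{*}$. A
head step leads to an atom or, by (A), to a term with a smaller translation. At
a descent, $t$ and $t^{*}\nf$ have the same head, and the induction hypothesis
applies to the children. In particular $a_0 \equiv b_0$.

{\sbd Proof of Proposition 3:} Fix a reduction $a' \rhd^{*} b$ for each
equation. By Proposition 6, their total length is at most an integer $B$
computed from $P$. For each operator $\op{N,c}$, let $r_1, \dots, r_m$ be those
of its results that are used in these reductions and are not atoms. Introduce an
operator $K_{N,c}$ with the arguments of $\op{N,c}$ followed by $m$ additional
arguments of type $\Nat$. Put
$$U_{N,c} = \lambda\vec x.(K_{N,c}~\vec x~\widehat{r_1} \dots \widehat{r_m}),$$
where $\widehat{r}$ is $r$ with each $\op{N',c'}$ replaced by $U_{N',c'}$. This
recursion is well-founded because $N'$ is a proper subterm of $N$.

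Let $\Sigma'$ have the atoms of $\Delta$, the operators of $\Sigma$ and the
operators $K_{N,c}$. If all the additional arguments in a prefix of $\Sigma'$
are holes, deleting them gives a prefix of $\Delta$, and we take its value in
$\Delta$. In this value we replace a result $r_j$ by the $j^{th}$ additional
argument, and any other result that counts a position by $\zero$. The remaining
prefixes get the result $\zero$. Then $\Sigma'$ is a modest calculus that
extends $\Sigma$. The rule for $\If$ holds because no new atom translates to
$\zero$.

The run on $\widehat{t}$ is the same as the run on $t$. So each redex contracted
in the fixed reductions becomes a redex of $\Sigma'$, with the corresponding
contractum. Hence $X \mapsto U_{M_X,\emptyset}$ is a solution in $\Sigma'$.

Its constants are visible or new. The recursion that defines it has depth at
most $B+1$, since it uses a different result at each level, and always
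$m \leq B$. Each list $\vec x$ has length at most $D$, and its types are
subtypes of the types of the unknowns and of the visible operators. So the size
of this solution has a bound computable from $P$. Finally, if $P$ is second
order and $\Theta$ is algebraic, every scope consists of variables of type
$\Nat$, and $\Sigma'$ is algebraic.

\section{The Decidability of Pattern Matching in the Calculus $L$}

{\sbd Proposition 8:} Given an effective calculus $\Sigma$ and a third order or
numerical problem $P$ over $\Sigma$, one can decide whether $P$ has a solution
in some calculus that extends $\Sigma$. If it has, one can construct such a
calculus, effective and with finitely many new constants. The same holds for
second order problems when all the calculi are required to be algebraic.

{\bd Proof:} Up to the names of new constants, there are finitely many
substitutions that obey the bound of Proposition 3 and use only visible or new
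constants. In the algebraic case we keep those whose operators take only
arguments of type $\Nat$.

For each of them, we normalize the instantiated left-hand sides. When a run
needs a value of $q$ that is not fixed by $\Sigma$, by the rule for $\If$ or by
an earlier choice, we try all the possibilities. These are a hole, a formal
argument of type $\Nat$, a visible atom, a new atom already in use, or one
further new atom. The search is finitely branching. Each branch is finite,
because runs are finite and each contraction removes an operator.

If some branch produces the right-hand sides, we give the result $\zero$ to all
the prefixes whose value is still not fixed, and we obtain the required
calculus. Conversely, if $P$ has a solution in some extension, the modest
calculus of Proposition 3 determines a successful branch.

{\sbd Theorem 1:} There is an effective calculus $L$ in which all primitive
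recursive functions are representable, and in which third order problems and
numerical problems of any order are decidable. There is also an effective
algebraic calculus in which all primitive recursive functions are representable
and second order problems are decidable. In both, the representing term is
computable from the definition of the function.

{\bd Proof:} The atoms of $\Sigma_0$ are the numerals. Its operators are $\If$
and one operator for each definition of a primitive recursive function. This
operator looks at its arguments from left to right and, when they are all
numerals, returns the value of the function. The other prefixes get the result
$\zero$.

We take new constants in order from a fixed infinite list, and we fix a
numbering of problems. At stage $n$, let $P_n$ be the first third order or
numerical problem over $\Sigma_n$ that has not yet been treated. We apply
Proposition 8 to it. If the answer is positive, we take the extension that it
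constructs. If not, we keep $\Sigma_n$. In both cases we add one more atom,
giving the result $\zero$ to the new prefixes that the rule for $\If$ does not
fix. This defines $\Sigma_{n+1}$.

Let $L$ be the union of the $\Sigma_n$. It is a calculus that extends each of
them. It is effective: every constant of the list is introduced at some stage,
and the value of $q$ on a prefix is fixed as soon as its constants have been
introduced.

Every third order or numerical problem over $L$ is $P_n$ for some $n$, which we
find by running the construction. If the answer at stage $n$ is positive, $P_n$
has a solution in $\Sigma_{n+1}$, hence in $L$. If it is negative, $P_n$ has no
solution in any calculus that extends $\Sigma_n$, hence none in $L$.

The calculus $\Sigma_0$ is algebraic, so the second statement is obtained in the
same way from the algebraic case of Proposition 8.

{\sbd Remark:} The representation is not fair in either calculus. Suppose that
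$(t~u) \equiv \zero$ held exactly when $u$ is convertible to a numeral. Then the
problem $(t~X) = \zero$, $(f~X) = \zero$ of \cite{Dowek93} would decide whether
the primitive recursive function $f$ has a zero.

{\sbd Remark:} The proof uses only that the primitive recursive functions form a
uniformly computable family of total functions. It applies unchanged to the
family of all the numerical functions representable in system $F$.

\section{The Undecidability of Third Order Pattern Matching in Algebraic
Calculi}

Let $Equal$ be the function whose value is $0$ on equal arguments and $1$ on
distinct ones.

{\sbd Theorem 2:} In every algebraic calculus in which $Equal$ is representable,
third order matching is undecidable, even for numerical problems.

{\bd Proof:} Consider the sentences
$$\varphi = \forall x_1 \dots \forall x_m \exists y_1 \dots \exists y_n\,\alpha,$$
where $\alpha$ is built from relation symbols applied to variables, with $\neg$
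and $\wedge$ and without equality. It is undecidable whether such a sentence has
a finite nonempty model. This is Trakhtenbrot's theorem for sentences in Skolem
normal form \cite{BGG}.

Take an unknown $R : \Nat \ra \dots \ra \Nat$ for each relation symbol, and an
unknown $G : (\Nat \ra \Nat) \ra \Nat$. Translate formulas by
$$[R(\vec x\,)] = (\If~(R~\vec x\,)~\zero~\one), \quad
[\neg\beta] = (\If~[\beta]~\one~\zero), \quad
[\beta \wedge \gamma] = (\If~[\beta]~\zero~[\gamma]).$$
Write $Gx.s$ for $(G~\lambda x.(\If~x~s~s))$, and let
$W = Gy_1 \dots Gy_n.[\alpha]$. The problem consists of the three equations
$$Gx.\zero = \zero, \qquad Gx.\one = \one, \qquad
\lambda z.\,Gx_1 \dots Gx_m.(\If~W~z~\zero) = \lambda z.\zero.$$

Suppose that $\varphi$ has a model with domain $\{0, \dots, k\}$. Using $\If$
and $Equal$, let each $R$ be the finite table that returns $\one$ on the tuples
of the relation and $\zero$ on the others. Using $\If$, let $G$ be the term that
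returns $\zero$ on $f$ if $(f~\zero), \dots, (f~\overline{k})$ are all $\zero$,
and $\one$ otherwise. This is a solution.

Conversely, take a solution, with $G = \lambda f.M$. Since the calculus is
algebraic, $M$ contains no abstraction. For a subterm $N$ of $M$, let $v(N)$ be
the normal form of $N[f \la \lambda x.(\If~x~\zero~\zero)]$. It is closed, so it
is an atom. The first equation says that $v(M) = \zero$. Define a finite set of
atoms $E(N)$ as follows.
\begin{itemize}
\item If $N$ is an atom, $E(N)$ is empty.
\item If $N = (f~N')$, then $E(N) = E(N') \cup \{v(N')\}$.
\item If $N = (K~N_1 \dots N_l)$, then $E(N)$ is the union of the sets $E(N_i)$
such that the run on $(K~v(N_1) \dots v(N_l))$ looks at its $i^{th}$ argument or
returns it.
\end{itemize}
Let $E = E(M)$. We claim the following.

\vspace{4pt}
{\it Suppose that, for each $e \in E$, the term $s[x \la e]$ is convertible to
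$\zero$ or hangs on $z$. If none of these terms hangs, then $Gx.s \equiv \zero$.
Otherwise $Gx.s$ hangs on $z$.}

\vspace{4pt}
Let $F = \lambda x.(\If~x~s~s)$. We show, by induction on the subterms $N$ with
$E(N) \subseteq E$, that $N[f \la F]$ hangs on $z$ if $s[x \la e]$ does for some
$e \in E(N)$, and is convertible to $v(N)$ otherwise. The case of an atom is
clear. Let $N = (f~N')$, so that $v(N) = \zero$. If $N'[f \la F]$ hangs, so does
$N[f \la F]$. If not, $N[f \la F] \equiv s[x \la v(N')]$. Finally let
$N = (K~N_1 \dots N_l)$. The run on $(N[f \la F])\anf$ follows the run on
$(K~v(N_1) \dots v(N_l))$ until it looks at an argument that hangs, and then it
waits on $z$. If this never happens, it has the same result, which is an atom or
an argument to which the induction hypothesis applies. This proves the claim.

The set $E$ is not empty, since otherwise the claim would give
$Gx.\one \equiv \zero$. Make $E$ into a structure by letting $R(\vec e\,)$ hold
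when $(R~\vec e\,)$ is not convertible to $\zero$. On elements of $E$, the term
$[\alpha]$ reduces to $\one$ if $\alpha$ holds and to $\zero$ if it does not.

Suppose that some $\vec e \in E^{m}$ has no witnesses $\vec y$ in $E$. By $n$
applications of the claim, $W[\vec x \la \vec e\,] \equiv \zero$. Every instance
of $(\If~W~z~\zero)$ by elements of $E$ reduces to $z$ or to $\zero$, and this
one reduces to $z$. By $m$ further applications of the claim, the body of the
third left-hand side hangs on $z$. This contradicts the third equation. So $E$
is a finite model of $\varphi$.

{\sbd Remark:} Theorem 2 applies to the calculus whose atoms are the numerals
and whose only operators are $\If$ and $Equal$. The successor is not
representable there, because reduction creates no numeral other than $\zero$ and
$\one$.

\section*{Conclusion}

For third order matching, the representability of primitive recursive functions
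is neither sufficient nor necessary for undecidability. Among the algebraic
calculi that represent these functions, the first order at which undecidability
holds without a fairness hypothesis is exactly three. Among all the calculi of
Section 1, it does not hold at order three, and it holds at no order when the
right-hand sides are numerals.

Two limits should be kept in mind. The calculus $L$ represents functions by
operators; it has no recursor and no polymorphism. And we have not decided the
problems of order four or more with arbitrary right-hand sides. Our construction
uses the fact that a third order solution binds no variable when it calls one of
its arguments. We do not know whether some calculus represents the primitive
recursive functions and has decidable matching with no restriction at all.

\end{document}
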